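# The critical consensus gain of hierarchical parameter estimation over switching networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical estimator of Méndez-Castillo et al. averages regression data by dynamic consensus and passes the result to local gradient estimators. Its guarantees for switching networks assume a large consensus gain. This work asks which changes of topology make a minimum gain necessary, and how large that gain must be. For connected, undirected, unweighted graphs, we prove that allowing switches between any two distinct graphs forces a minimum gain, unless one of them is a join of three graphs. At every gain below a positive threshold, there are periodic switching signals and regressors for which one agent stops learning, although each agent could identify the parameters alone. The exception cannot be removed: a complete tripartite graph and a complete bipartite subgraph of it form a pair that tolerates every positive gain. For $N\ge4$ agents and algebraic connectivity at least $\lambda\in[N^{-2},1/3]$, the worst-case critical gain is $N\lambda^{-3/4}\gamma T/\alpha$ up to absolute constants. Here $\alpha,T$ quantify the cooperative excitation and $\gamma$ bounds the variation of the data.

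## 1. Introduction

This work concerns a network of agents that estimate a common constant parameter from local linear regressions. The usual hypothesis is cooperative persistence of excitation (cPE), which requires the pooled data to be persistently exciting (PE). A centralized Gradient Estimator (GE) with bounded regressors converges exponentially under this hypothesis (Ioannou and Sun, 1996).

Distributed estimators differ in what the agents exchange. In *consensus+innovations* schemes, they exchange parameter estimates (Chen et al., 2014). For bounded cPE regressors, these schemes converge with any positive gains, even on undirected graphs that are only connected on average (Lorenz-Meyer et al., 2024, Theorem 1). Designs based on Dynamic Regressor Extension and Mixing (DREM) also cover switching networks, under other excitation conditions (Matveev et al., 2022).

In the *hierarchical* scheme of Méndez-Castillo et al. (2026), the agents exchange regression data. A Dynamic Average Consensus (DAC) block (Kia et al., 2019) gives each agent a surrogate of the pooled regression, and a separate local block estimates the parameters. Those authors show that the surrogates are PE when the consensus gain exceeds an explicit bound, and they extend the bound to switching among connected graphs.

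That bound is only sufficient, and the behavior of consensus+innovations suggests that it might be dispensable. We therefore ask for which families of graphs the hierarchical scheme needs a minimum gain, and what its size is. The contributions are the following.

- We give a necessary and sufficient condition for convergence at small gains under every periodic switching signal. It is a sign condition on quotients of Laplacians (Theorem 1).
- We show that two distinct connected unweighted graphs can meet this condition only if one of them is a join of three graphs (Theorem 2). All other pairs force a minimum gain. Some exceptional pairs tolerate every gain (Proposition 2).
- We determine the worst-case critical gain up to absolute constants for connectivity levels $\lambda\in[N^{-2},1/3]$ (Theorem 3). Compared with the earlier bound, the parameter dimension and the amplitude bound disappear, and $\lambda^{-1}$ becomes $\lambda^{-3/4}$.

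Two lines of earlier work bear on the proofs. For a pair containing the complete graph, our sign condition reduces to asking whether a Laplacian has an M-matrix as its group inverse (Kirkland and Neumann, 1998; Abiad et al., 2022). The upper bound in Theorem 3 uses a standard Nash-type argument, as applied to time-varying chains by Saloff-Coste and Zúñiga (2011) and Sauerwald and Zanetti (2019).

**Notation:** The all-ones vector is $\mathbf 1$, the indicator of a set $B$ is $\mathbf 1_B$, and the canonical vectors are $\mathbf e_i$. We set $\mathbf H=\mathbf I_N-\mathbf 1\mathbf 1^\top/N$. The norm $\|\cdot\|$ is Euclidean or induced Euclidean, $\mathrm{col}$ denotes stacking, and $\mathbf L^+$ is the Moore–Penrose inverse. Vector inequalities are entrywise. A *Z-matrix* is a square matrix with nonpositive off-diagonal entries.

## 2. Problem statement and preliminaries

Each agent $i\in\mathcal V=\{1,\dots,N\}$, with $N\ge3$, measures $\mathbf y_i(t)=\mathbf C_i(t)\boldsymbol\theta$, where $\boldsymbol\theta\in\mathbb R^n$ is unknown. Put
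$$\mathbf C_i'=\mathbf C_i^\top\mathbf C_i,\qquad \mathbf y_i'=\mathbf C_i^\top\mathbf y_i,\qquad \mathbf C=\mathrm{col}(\mathbf C_i),\qquad \mathbf C'=\mathrm{col}(\mathbf C_i').$$

A *family* $\mathcal F=\{\mathcal G_1,\dots,\mathcal G_q\}$ is a set of distinct connected, undirected, unweighted graphs on $\mathcal V$. The graph $\mathcal G_\ell$ has Laplacian $\mathbf L_\ell$ and neighbor sets $\mathcal N_\ell(i)$. The smallest algebraic connectivity in the family is $\lambda_{\mathcal F}$. For a probability vector $w\in\mathbb R^q$, let $\mathbf L_w=\sum_\ell w_\ell\mathbf L_\ell$.

A *switching signal* $\sigma:[0,\infty)\to\{1,\dots,q\}$ is right-continuous and piecewise constant. It has a positive minimum dwell time, which may depend on the signal.

**Definition 1.** A matrix function $\mathbf F$ belongs to $\mathrm{PE}(\alpha,T)$, with $\alpha,T>0$, if $\int_t^{t+T}\mathbf F^\top\mathbf F\,d\tau\succeq\alpha\mathbf I_n$ for all $t\ge0$.

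**Proposition 1** (Ioannou and Sun, 1996, Theorem 4.3.2). *If $\mathbf F$ is bounded, continuous and PE, and $\boldsymbol\Gamma\succ0$, then the origin of $\dot{\mathbf e}=-\boldsymbol\Gamma\mathbf F^\top\mathbf F\mathbf e$ is globally uniformly exponentially stable.*

We adopt the hypotheses of Méndez-Castillo et al. (2026), with derivatives understood almost everywhere.

**Assumption 1.** The matrices $\mathbf C_i'$ are bounded and locally Lipschitz, $\mathbf C\in\mathrm{PE}(\alpha,T)$, and $\|(\mathbf H\otimes\mathbf I_n)\dot{\mathbf C}'(t)\|\le\gamma$, where $\gamma>0$.

### 2.1 Hierarchical estimation

For gains $k>0$ and $\boldsymbol\Gamma_i\succ0$, the unquantized algorithm is
$$
\begin{aligned}
\dot{\mathbf X}_i&=k\sum_{j\in\mathcal N_{\sigma}(i)}(\hat{\mathbf C}_i-\hat{\mathbf C}_j),&\hat{\mathbf C}_i&=\mathbf C_i'-\mathbf X_i,\\
\dot{\mathbf x}_i&=k\sum_{j\in\mathcal N_{\sigma}(i)}(\hat{\mathbf y}_i-\hat{\mathbf y}_j),&\hat{\mathbf y}_i&=\mathbf y_i'-\mathbf x_i,\\
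\dot{\hat{\boldsymbol\theta}}_i&=\boldsymbol\Gamma_i\hat{\mathbf C}_i^\top(\hat{\mathbf y}_i-\hat{\mathbf C}_i\hat{\boldsymbol\theta}_i),
\end{aligned}\tag{1}
$$
with $\mathbf X_i(0)=0$ and $\mathbf x_i(0)=0$.

The matrices $\hat{\mathbf C}_i$ are symmetric. The residual $\mathbf r=\mathrm{col}(\hat{\mathbf y}_i-\hat{\mathbf C}_i\boldsymbol\theta)$ solves $\dot{\mathbf r}=-k(\mathbf L_\sigma\otimes\mathbf I_n)\mathbf r$ with $\mathbf r(0)=0$, so it vanishes. As in the cited work, the error $\tilde{\boldsymbol\theta}_i=\hat{\boldsymbol\theta}_i-\boldsymbol\theta$ therefore obeys
$$\dot{\tilde{\boldsymbol\theta}}_i=-\boldsymbol\Gamma_i\hat{\mathbf C}_i(t)^2\tilde{\boldsymbol\theta}_i.\tag{2}$$

Agent $i$ *converges* if the origin of (2) is globally uniformly exponentially stable. It is *silenced* if $\hat{\mathbf C}_i(t)\to0$ exponentially. A silenced agent with a wrong initial estimate never recovers $\boldsymbol\theta$, because for all $t$,
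$$\|\tilde{\boldsymbol\theta}_i(t)\|\ge\|\tilde{\boldsymbol\theta}_i(0)\|\exp\Big(-\|\boldsymbol\Gamma_i\|\int_0^\infty\|\hat{\mathbf C}_i\|^2d\tau\Big)>0 .$$

**Definition 2.** Fix $\alpha,T,\gamma$. The *critical gain* $k_c(\mathcal F)$ is the infimum of the numbers $k_0\ge0$ such that all agents converge for every $k>k_0$, every switching signal, and all regressors satisfying Assumption 1.

The results below hold for every $n$ and every choice of the $\boldsymbol\Gamma_i$. Their proofs are collected in Appendix A.

## 3. Topologies that force a minimum gain

The behavior of (1) at small gains is decided by the following condition:
$$\mathbf L_w^+\mathbf L_\ell\ \text{ is a Z-matrix for every probability vector } w \text{ and every }\ell.\tag{Z}$$

**Theorem 1.** *For any family $\mathcal F$, the following are equivalent.*

1. *Condition (Z) holds.*
2. *For every periodic switching signal there is $k_0>0$ such that all agents converge whenever $0<k<k_0$ and the regressors satisfy Assumption 1 with some constants.*

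*If (Z) fails, there is $c_{\mathcal F}>0$ such that, for all $\alpha,T,\gamma$ and all*
$$0<k\le c_{\mathcal F}\,\gamma T/\alpha,$$
*some periodic switching signal and some periodic regressors satisfying Assumption 1 silence an agent. The dwell time can be taken to be at least $c_{\mathcal F}/k$, and every $\mathbf C_j(t)$ to be uniformly positive definite.*

*For $q=2$, condition (Z) holds if and only if $\mathbf L_1^+\mathbf L_2$ and $\mathbf L_2^+\mathbf L_1$ are Z-matrices.*

**Remark 1.** Let $\mathbf h$ be the vector of mean hitting times of node $i$ for the random walk with generator $-\mathbf L_w$. The proof shows that $(\mathbf L_\ell\mathbf h)_j=-N(\mathbf L_w^+\mathbf L_\ell)_{ij}$. Thus (Z) says that the hitting times of each averaged graph are superharmonic, away from their target, on every graph of the family.

The next result shows how restrictive this is.

**Definition 3.** A graph is a *triple join* if its nodes can be split into three nonempty sets so that any two nodes in different sets are adjacent. Equivalently, its complement has at least three components.

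A triple join contains a triangle and has diameter at most two. It also has at least $2N-3$ edges and a node of degree at least $2N/3$.

**Theorem 2.** *If (Z) holds, then every member of $\mathcal F$ that has an edge missing from another member is a triple join. Consequently, $k_c(\mathcal F)>0$ whenever $\mathcal F$ contains two graphs that are not triple joins. If $\mathcal F$ contains no triple join, then*
$$k_c(\mathcal F)=0\iff q=1 .$$

The last statement applies, for example, to all families of triangle-free graphs and to all families with maximum degree below $2N/3$. The two graphs may differ in a single link, and that link may be down only rarely.

**Corollary 1.** *Suppose that $\mathcal G_2$ is not a triple join, and let $\mathcal G_1$ be a connected proper spanning subgraph of it. There is $w^*>0$ with the following property. For every periodic signal on $\{\mathcal G_1,\mathcal G_2\}$ that selects $\mathcal G_1$ for a fraction of time in $(0,w^*)$, and every sufficiently small $k$, some regressors satisfying Assumption 1 silence an agent. The constants in Assumption 1 can be chosen independently of $k$.*

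Triple joins cannot be dropped from Theorem 2.

**Proposition 2.** *Let $\mathcal G_2$ be the complete tripartite graph with nonempty parts $\mathcal V_1,\mathcal V_2,\mathcal V_3$. Let $\mathcal G_1$ be obtained by deleting all edges between $\mathcal V_1$ and $\mathcal V_2$. Then $k_c(\{\mathcal G_1,\mathcal G_2\})=0$.*

**Remark 2.** Three equal parts give a pair with maximum degree exactly $2N/3$. Parts of sizes $1,1,N-2$ give a pair with at most $2N-3$ edges each. The degree and edge bounds that exclude exceptional pairs are therefore sharp.

## 4. Size of the critical gain

We now bound the critical gain in terms of the size and connectivity of the network.

**Theorem 3.** *Every family satisfies*
$$k_c(\mathcal F)\le\frac{N\gamma T}{\alpha}\min\Big\{\frac1{\lambda_{\mathcal F}},\ \frac{9}{4\lambda_{\mathcal F}^{3/4}}\Big\}.\tag{3}$$
*Conversely, there is an absolute constant $c_0>0$ such that, for all $N\ge4$ and $\lambda\in[N^{-2},1/3]$, some family of two trees satisfies $\lambda_{\mathcal F}\ge\lambda$ and, for all $\alpha,T,\gamma$,*
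$$k_c(\mathcal F)\ge c_0\,\frac{N\gamma T}{\alpha\,\lambda^{3/4}}.\tag{4}$$
*For this family, an agent can be silenced at every positive gain up to the right-hand side of (4).*

When nothing is known about the topology except its connectedness, the result takes a simple form.

**Corollary 2.** *If $\mathcal F$ consists of all connected graphs on $N\ge4$ nodes, then*
$$c_0N^{5/2}\,\gamma T/\alpha\le k_c(\mathcal F)\le N^{5/2}\,\gamma T/\alpha .$$

**Remark 3.** With zero quantization step, the switching condition of Méndez-Castillo et al. (2026) reads
$$k>\frac{2nN^2\beta\gamma T^2}{\lambda_{\mathcal F}\alpha^2}=2n\cdot\frac{N\beta T}{\alpha}\cdot\frac{N\gamma T}{\alpha\lambda_{\mathcal F}},\tag{5}$$
where $\beta$ bounds $\|N^{-1}\sum_j\mathbf C_j'\|$. Since cPE implies $N\beta T\ge\alpha$, the bound (3) is smaller by a factor of at least $2n$. For an unknown topology, (5) has order at least $nN^3\gamma T/\alpha$, whereas the true order is $N^{5/2}\gamma T/\alpha$.

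## 5. Discussion

The DAC block preserves the sum of the surrogates, since $\sum_i\hat{\mathbf C}_i=\mathbf C^\top\mathbf C$. The excitation thus always remains in the network, but switching can keep it away from one agent. In the examples behind Theorem 1, every agent would converge if it ignored its neighbors. Consensus+innovations would also converge on the same data with any positive gains. The minimum gain is therefore a cost of the architecture (1).

Replacing the GE by the DREM block of the hierarchical scheme, with exponentially stable linear time-invariant filters, does not help. If $\hat{\mathbf C}_i$ decays exponentially, so do the filtered regressors and the associated determinant, which is then square integrable.

The results have three limits. First, for families satisfying (Z), Theorem 1 covers periodic signals at small gains and Theorem 3 covers large gains. Whether (Z) always implies $k_c=0$ is not settled here. By Theorem 2, this question only concerns families containing a triple join. Second, the constant $c_0$ is not optimized, and (3) is not claimed to be sharp for $\lambda_{\mathcal F}>1/3$. Third, Theorem 2 relies on unit edge weights. Small changes in the weights of a fixed graph preserve (Z) by continuity, since $\mathbf L^+\mathbf L=\mathbf H$ has strictly negative off-diagonal entries.

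## 6. Numerical examples

The following examples are computed in closed form.

**Three agents.** Let $n=1$. Let $\mathcal G_1$ be the path $1$–$2$–$3$ and $\mathcal G_2$ the path $1$–$3$–$2$. Use $\mathcal G_1$ on $[0,1)$ and $\mathcal G_2$ on $[1,4)$, with period $4$. Let $b(t)=114\sin^2\pi t$ on $[0,1)$ and $b(t)=0$ on $[1,4)$, and set $\mathbf z=(0,\,9,\,b-3)^\top$.

On the first interval, $\mathbf L_\sigma\mathbf z=(-9,\,21-b,\,b-12)^\top$, with integral $(-9,-36,45)^\top$. On the second, $\mathbf L_\sigma\mathbf z=(3,12,-15)^\top$. Hence $\mathbf s(t)=\int_0^t\mathbf L_\sigma\mathbf z\,d\tau$ is periodic, and its entries exceed $-50$. For $k\le1/50$, choose
$$(C_1^2,C_2^2,C_3^2)^\top=(2,\,2,\,2+b)^\top+k\mathbf s\ \ge\ \mathbf 1 .$$
Then $(2,-7,5)^\top+k\mathbf s$ is a periodic DAC state with output $\mathbf z$. The state started at zero approaches it, and
$$|\hat C_1(t)|\le\sqrt{78}\,e^{-kt}.$$
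Agent 1 is silenced although $C_1(t)^2\ge1$ at all times.

A path together with the triangle is an instance of Proposition 2. For $N=3$, therefore, $k_c(\mathcal F)=0$ exactly when $\mathcal F$ contains at most one path.

**A ring with one unreliable link.** Let $\mathcal G_2$ be the cycle on $N$ nodes, and let $\mathcal G_1$ be the path obtained by deleting the edge $\{1,N\}$. Then
$$(\mathbf L_2^+\mathbf L_1)_{N1}=-\frac1N+\frac{N-1}{2N}=\frac{N-3}{2N}.$$
Every ring other than the triangle needs a minimum gain once one of its links can fail.

**Gain selection.** Take $N=100$, $n=3$, $\gamma T/\alpha=1$, and the worst-case connectivity $\lambda_{\mathcal F}=2(1-\cos(\pi/100))$. Condition (5) demands $k>6\times10^5$ even for the smallest possible $\beta$. By (3), $k=4.1\times10^4$ suffices.

## 7. Conclusion

Among connected unweighted graphs that are not triple joins, any change of topology forces a minimum consensus gain on the hierarchical estimator. The obstruction is a sign pattern in quotients of Laplacians. For connectivity levels between $N^{-2}$ and $1/3$, the worst-case critical gain has order $N\lambda^{-3/4}\gamma T/\alpha$, and two trees attain this order. The exceptional dense families at intermediate gains, and the effect of quantization on these thresholds, remain to be studied.

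## Appendix A. Proofs

### A.1 Auxiliary lemmas

For a unit vector $\mathbf v\in\mathbb R^n$, define $u_j=\mathbf v^\top\mathbf C_j'\mathbf v$, $\xi_j=\mathbf v^\top\mathbf X_j\mathbf v$ and $z_j=\mathbf v^\top\hat{\mathbf C}_j\mathbf v$. Then
$$\dot{\boldsymbol\xi}=k\mathbf L_\sigma\mathbf z,\qquad\mathbf z=\mathbf u-\boldsymbol\xi,\qquad\mathbf 1^\top\boldsymbol\xi=0.\tag{6}$$
Assumption 1 gives, for all $t,\Delta\ge0$,
$$\mathbf u\ge0,\qquad\|\mathbf H\dot{\mathbf u}\|\le\gamma,\qquad\int_t^{t+\Delta}\mathbf 1^\top\mathbf u\,d\tau\ge\alpha\Big(\frac\Delta T-1\Big).\tag{7}$$

Let $\boldsymbol\Phi(t,s)$, $t\ge s$, be the transition matrix of $-k\mathbf L_\sigma$. It is doubly stochastic and has norm at most $e^{-k\lambda_{\mathcal F}(t-s)}$ on $\mathbf 1^\perp$. Hence $\mathbf u$, $\boldsymbol\xi$ and $\mathbf z$ are bounded uniformly in $t$ and $\mathbf v$. In particular, $\hat{\mathbf C}_i$ is bounded.

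**Lemma 1.** *Under Assumption 1, suppose there are $\delta,K>0$ such that $\int_t^{t+\Delta}|z_i|\,d\tau\ge\delta\Delta-K$ for all $t,\Delta\ge0$ and all unit $\mathbf v$. Then agent $i$ converges.*

*Proof.* Fix $\Delta>K/\delta$. Since $\|\hat{\mathbf C}_i\mathbf v\|\ge|z_i|$, the Cauchy–Schwarz inequality gives
$$\int_t^{t+\Delta}\|\hat{\mathbf C}_i\mathbf v\|^2d\tau\ge(\delta\Delta-K)^2/\Delta.$$
Thus $\hat{\mathbf C}_i$ is PE, and Proposition 1 applies. ∎

**Lemma 2.** *Let $\omega$ be a $1$-periodic switching signal, and let $\boldsymbol\zeta,\boldsymbol\eta$ be $1$-periodic Lipschitz functions with values in $\mathbb R^N$. Suppose that, for some $\rho,\mu,D>0$,*
$$\zeta_i\equiv0,\qquad\mathbf 1^\top\boldsymbol\eta\equiv0,\qquad\dot{\boldsymbol\eta}=\rho\mathbf L_\omega\boldsymbol\zeta,$$
$$\boldsymbol\zeta+\boldsymbol\eta>0,\qquad\mathbf 1^\top\boldsymbol\zeta\ge\mu,\qquad\|\dot{\boldsymbol\zeta}+\dot{\boldsymbol\eta}\|\le D.$$
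*If $0<k\le\rho\mu\gamma T/(D\alpha)$, then agent $i$ is silenced by $\sigma(t)=\omega(kt/\rho)$ and some periodic, uniformly positive definite regressors satisfying Assumption 1.*

*Proof.* Set
$$\mathbf u(t)=\frac{\alpha}{\mu T}(\boldsymbol\zeta+\boldsymbol\eta)(kt/\rho),\qquad\mathbf C_j=\sqrt{u_j}\,\mathbf I_n .$$
Then $\mathbf 1^\top\mathbf u\ge\alpha/T$ and $\|\dot{\mathbf u}\|\le\alpha kD/(\mu T\rho)\le\gamma$, so Assumption 1 holds. Moreover, $\hat{\mathbf C}_j=z_j\mathbf I_n$.

The function $\boldsymbol\xi^*(t)=\frac{\alpha}{\mu T}\boldsymbol\eta(kt/\rho)$ solves (6) and satisfies $\xi_i^*=u_i$. The solution started at zero satisfies $\boldsymbol\xi^*-\boldsymbol\xi=\boldsymbol\Phi(t,0)\boldsymbol\xi^*(0)$, with $\boldsymbol\xi^*(0)\perp\mathbf 1$. Therefore $z_i=\xi_i^*-\xi_i$ decays exponentially. ∎

For the next two lemmas, fix an agent $i$. Let $\mathbf A_\ell$ be $\mathbf L_\ell$ with row and column $i$ deleted. These matrices are positive definite, and we let $\nu>0$ be the least of their eigenvalues. Consider
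$$\dot{\mathbf h}=k(\mathbf A_\sigma\mathbf h-\mathbf 1).\tag{8}$$
If $\boldsymbol\Psi$ is the transition matrix of $k\mathbf A_\sigma$, then $\boldsymbol\Psi(t,s)$, for $s\ge t$, is a product of factors $e^{-r\mathbf A_\ell}$ with $r\ge0$. Its norm is at most $e^{-k\nu(s-t)}$. Thus
$$\mathbf h(t)=k\int_t^\infty\boldsymbol\Psi(t,s)\mathbf 1\,ds\tag{9}$$
solves (8), satisfies $\|\mathbf h\|\le\sqrt N/\nu$, and is periodic when $\sigma$ is. Put $\mathbf p=\mathbf A_\sigma\mathbf h$.

**Lemma 3.** *Suppose that $\mathbf p(t)\ge0$ for all $t$. Suppose also that for every $\epsilon>0$ there is $\delta>0$ such that $\mathbf p(t)\ge\delta\mathbf 1$ whenever $\sigma$ is constant on $[t,t+\epsilon]$. Then agent $i$ converges for all regressors satisfying Assumption 1.*

*Proof.* Extend $\mathbf h$ by $h_i=0$. Then $\mathbf L_\sigma\mathbf h$ has entry $p_j$ at $j\ne i$ and entry $-\mathbf 1^\top\mathbf p$ at $i$. By (6) and (8),
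$$\frac1k\frac{d}{dt}\mathbf h^\top\boldsymbol\xi=\sum_{j\ne i}(p_j-1)\xi_j+\sum_{j\ne i}p_jz_j-(\mathbf 1^\top\mathbf p)z_i .$$
Since $-\sum_{j\ne i}\xi_j=\xi_i=u_i-z_i$, this rearranges to
$$(1+\mathbf 1^\top\mathbf p)\,z_i=u_i+\sum_{j\ne i}p_ju_j-\frac1k\frac d{dt}\mathbf h^\top\boldsymbol\xi.\tag{10}$$

Let $\tau_D$ be the dwell time, and let $K$ bound $\mathbf 1^\top\mathbf u$ for all $t$ and $\mathbf v$. Choose $\epsilon\le\tau_D$ with $K\epsilon/\tau_D\le\alpha/(2T)$. In a window of length $\Delta$, the times that precede a switch by at most $\epsilon$ have measure at most $\epsilon(\Delta/\tau_D+2)$. By (7), the integral of $u_i+\sum_{j\ne i}p_ju_j$ over the window is at least
$$\min\{1,\delta\}\Big(\frac{\alpha\Delta}{2T}-\alpha-2K\epsilon\Big).$$
Both $\mathbf p$ and $\mathbf h^\top\boldsymbol\xi$ are bounded, so integrating (10) yields the hypothesis of Lemma 1. ∎

**Lemma 4.** *Let $\mathcal K\subset\mathbb R^{N-1}$ be a closed convex cone containing $\mathbf 1$. Suppose that $e^{-r\mathbf A_\ell}\mathcal K\subset\mathcal K$ and $\mathbf A_\ell\mathbf g\ge0$ for all $\ell$, $r\ge0$ and $\mathbf g\in\mathcal K$. Then, under Assumption 1, agent $i$ converges for every $k>0$ and every switching signal.*

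*Proof.* By (9), $\mathbf h(t)\in\mathcal K$, so $\mathbf p\ge0$. If $\sigma=\ell$ on $[t,t+\epsilon]$, then
$$\mathbf p(t)=\mathbf A_\ell e^{-k\epsilon\mathbf A_\ell}\mathbf h(t+\epsilon)+\int_0^{k\epsilon}e^{-r\mathbf A_\ell}\mathbf A_\ell\mathbf 1\,dr .$$
The first term is nonnegative. The vector $\mathbf A_\ell\mathbf 1$ is the indicator of $\mathcal N_\ell(i)$, a set that meets every component of $\mathcal G_\ell-i$. For $r>0$, the matrix $e^{-r\mathbf A_\ell}$ is block diagonal, with an entrywise positive block for each component. Hence the integral is a strictly positive vector that does not depend on $t$, and Lemma 3 applies. ∎

**Lemma 5.** *Let $\mathbf L$ be a positive multiple of some $\mathbf L_w$, and suppose that $\mathbf R=\mathbf L^+\mathbf L_\ell$ is a Z-matrix. For every $s>0$, the off-diagonal entries of $(\mathbf L+s\mathbf L_\ell)^+\mathbf L_\ell$ are strictly negative.*

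*Proof.* The rows and columns of $\mathbf R$ sum to zero, so $\mathbf R$ is the Laplacian of a weight-balanced digraph. Its kernel is spanned by $\mathbf 1$. The digraph is therefore weakly connected and, being balanced, strongly connected. Hence $\mathbf I+s\mathbf R$ is an irreducible nonsingular M-matrix, whose inverse is entrywise positive (Berman and Plemmons, 1994, Chapter 6). Since $\mathbf L+s\mathbf L_\ell=\mathbf L(\mathbf I+s\mathbf R)$,
$$(\mathbf L+s\mathbf L_\ell)^+\mathbf L_\ell=(\mathbf I+s\mathbf R)^{-1}\mathbf R=\frac1s\big(\mathbf I-(\mathbf I+s\mathbf R)^{-1}\big).\qquad∎$$

### A.2 Proof of Theorem 1

*Suppose that (Z) holds.* Let $\sigma$ be periodic, and let $w_\ell$ be the fraction of time it spends in mode $\ell$. Whenever $w_\ell>0$, the off-diagonal entries of $\mathbf L_w^+\mathbf L_\ell$ are strictly negative. Indeed, this matrix equals $\mathbf H$ if $w_\ell=1$. Otherwise, Lemma 5 applies with $\mathbf L=\mathbf L_w-w_\ell\mathbf L_\ell$ and $s=w_\ell$.

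Fix $i$, and put $\mathbf A_w=\sum_\ell w_\ell\mathbf A_\ell$ and $\mathbf h^w=\mathbf A_w^{-1}\mathbf 1$. Extended by zero at $i$, this vector satisfies $\mathbf L_w\mathbf h^w=\mathbf 1-N\mathbf e_i$. It therefore differs from $-N\mathbf L_w^+\mathbf e_i$ by a constant vector, and
$$(\mathbf A_\ell\mathbf h^w)_j=-N(\mathbf L_w^+\mathbf L_\ell)_{ij}>0\qquad(j\ne i,\ w_\ell>0).\tag{11}$$

The periodic solution (9) is bounded independently of $k$, so (8) gives $\|\dot{\mathbf h}\|=O(k)$. Averaging (8) over one period then yields $\mathbf A_w\mathbf h(t)=\mathbf 1+O(k)$, uniformly in $t$. Hence $\mathbf h\to\mathbf h^w$ uniformly as $k\to0$. By (11), $\mathbf p$ is uniformly positive for all sufficiently small $k$. This range of $k$ does not depend on the regressors. Lemma 3, applied to each agent, proves statement 2.

*Suppose that (Z) fails.* Then the vector $\mathbf g=\mathbf L_w^+\mathbf L_\ell\mathbf e_j$ has $g_i>0$ for some $w$, $\ell$ and $i\ne j$. The rank of $\mathbf L_w$ is constant, so $\mathbf L_w^+$ is continuous in $w$, and we may assume $w>0$.

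Let $\omega$ be any $1$-periodic signal with time fractions $w$. Choose a smooth $1$-periodic function $b\ge0$ with integral one that vanishes wherever $\omega\ne\ell$. Define
$$\boldsymbol\zeta(s)=b(s)\mathbf e_j+g_i\mathbf 1-\mathbf g,\qquad\boldsymbol\eta(s)=\mathbf g+\rho\int_0^s\mathbf L_\omega\boldsymbol\zeta\,d\tau .$$
Then $\zeta_i\equiv0$, $\mathbf 1^\top\boldsymbol\eta\equiv0$ and $\mathbf 1^\top\boldsymbol\zeta\ge Ng_i=:\mu$. The function $\boldsymbol\eta$ is periodic because
$$\int_0^1\mathbf L_\omega\boldsymbol\zeta\,d\tau=\mathbf L_\ell\mathbf e_j-\mathbf L_w\mathbf g=0.$$
Finally, $\boldsymbol\zeta+\boldsymbol\eta=b\,\mathbf e_j+g_i\mathbf 1+O(\rho)$. Hence there are $\rho_0,D>0$ such that the hypotheses of Lemma 2 hold for every $\rho\in(0,\rho_0]$.

Taking $\rho=\rho_0$ silences agent $i$ for all $k\le(\rho_0\mu/D)\gamma T/\alpha$, with a dwell time proportional to $1/k$. This proves the quantitative assertion.

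Alternatively, fix a period $P$ and take $\rho=kP$. Lemma 2 then silences agent $i$ under the fixed signal $\omega(t/P)$ for every $k\le\rho_0/P$, with $(\alpha,T,\gamma)=(\mu,1,D/P)$. Thus statement 2 fails.

*The case $q=2$.* Necessity follows by taking $w=(1,0)$ and $w=(0,1)$. Sufficiency follows from Lemma 5 and $\mathbf L_\ell^+\mathbf L_\ell=\mathbf H$. ∎

### A.3 Proof of Theorem 2

Take two members of $\mathcal F$, labeled so that $\mathcal G_2$ has an edge missing from $\mathcal G_1$. By (Z), both $\mathbf M=\mathbf L_2^+\mathbf L_1$ and $\mathbf W=\mathbf L_1^+\mathbf L_2$ are Z-matrices. For a node $c$, let $d_\ell(c)=|\mathcal N_\ell(c)|$ and
$$U_1(c)=\mathcal N_1(c)\setminus\mathcal N_2(c),\qquad U_2(c)=\mathcal N_2(c)\setminus\mathcal N_1(c).$$
Note that $a\in U_\ell(c)$ if and only if $c\in U_\ell(a)$.

**Step 1: the columns of $\mathbf M$.** Let $\boldsymbol\phi=\mathbf M\mathbf e_c$, with support $S(c)$, and write $\phi(B)=\sum_{b\in B}\phi_b$. This vector is nonzero, sums to zero, and is nonpositive away from $c$. Hence $\phi_c>0$, and for every $B\subset\mathcal V$:

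- if $c\in B$, then $0\le\phi(B)\le\phi_c$, with $\phi(B)=0$ only if $S(c)\subset B$;
- if $c\notin B$, then $\phi(B)\le0$, with equality only if $B\cap S(c)=\emptyset$.

Row $b\ne c$ of the equation $\mathbf L_2\boldsymbol\phi=\mathbf L_1\mathbf e_c$ reads
$$d_2(b)|\phi_b|+\phi(\mathcal N_2(b))=\begin{cases}1,&b\in\mathcal N_1(c),\\0,&\text{otherwise.}\end{cases}\tag{12}$$
We record four facts.

- **(F1)** If $a\in U_2(c)$, then $S(c)\subset\mathcal N_2(a)$. Indeed, at $b=a$ the two terms in (12) are nonnegative and sum to zero.
- **(F2)** If $b\in\mathcal N_1(c)\setminus S(c)$, then $b\in\mathcal N_2(c)$ and $M_{cc}\ge1$, because (12) gives $\phi(\mathcal N_2(b))=1$. In particular, $U_1(c)\subset S(c)$.
- **(F3)** If $b\notin S(c)\cup\mathcal N_2(c)$, then $\mathcal N_2(b)\cap S(c)=\emptyset$. Indeed, $b\notin\mathcal N_1(c)$ by (F2), so $\phi(\mathcal N_2(b))=0$.
- **(F4)** Row $c$ of the same equation gives $d_2(c)M_{cc}\le d_1(c)$.

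These facts also hold for $\mathbf W$, with the two graphs exchanged.

**Step 2: no node both gains and loses a neighbor.** Call $c$ *mixed* if $U_1(c)$ and $U_2(c)$ are both nonempty. Suppose that $c$ is mixed, and take $a\in U_2(c)$ and $b\in U_1(c)$.

By (F2) and (F1) for $\mathbf W$, the support of $\mathbf W\mathbf e_c$ contains $a$ and lies in $\mathcal N_1(b)$. Thus $b\in\mathcal N_1(a)$. By (F1) at the node $a$, we have $S(a)\subset\mathcal N_2(c)$, so $b\notin S(a)$. Now (F2) gives $M_{aa}\ge1$, and (F4) gives $d_1(a)\ge d_2(a)$. Since $U_2(a)$ is nonempty, $a$ is mixed as well.

Repeating the argument with $a$ and $c$ exchanged gives $M_{cc}\ge1$. Exchanging the graphs gives $W_{cc}\ge1$. However, $\mathbf M\mathbf W=\mathbf H$, and therefore
$$1-\frac1N=M_{cc}W_{cc}+\sum_{b\ne c}M_{cb}W_{bc}\ge1,$$
a contradiction. No node is mixed.

**Step 3: $\mathcal G_2$ is a join.** Let $c$ be any node with $U_2(c)\ne\emptyset$. By Step 2, $d_1(c)<d_2(c)$, so $M_{cc}<1$ by (F4). Then (F2) and (F1) give
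$$\mathcal N_1(c)\subset S(c)\subset\mathcal N_2(a)\qquad\text{for all }a\in U_2(c).\tag{13}$$
In particular, $S(c)$ and $U_2(c)$ are disjoint, and their union contains $\mathcal N_2(c)$.

We claim that this union is $\mathcal V$. By (F3), no node outside the union has a $\mathcal G_2$-neighbor in $S(c)$. If such nodes exist, the connectedness of $\mathcal G_2$ provides one, say $f$, with a neighbor in $U_2(c)$. The set
$$Y=\mathcal N_2(f)\cap\mathcal N_2(c)$$
is then a nonempty subset of $U_2(c)$.

Let $a\in Y$. Since $c\in U_2(a)$, (13) at the node $a$ gives $\mathcal N_1(a)\subset\mathcal N_2(c)$. As $f\notin\mathcal N_2(c)$, it follows that $f\in U_2(a)$. A second use of (13) gives $\mathcal N_1(a)\subset\mathcal N_2(f)$. Thus no edge of $\mathcal G_1$ leaves $Y$, although $c\notin Y$. This contradicts the connectedness of $\mathcal G_1$ and proves the claim.

By (13), each of the nonempty sets $S(c)$ and $U_2(c)$ is therefore a union of components of the complement of $\mathcal G_2$.

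**Step 4: there are at least three components.** Suppose that $S(c)$ and $U_2(c)$ are the only components. For $a\in U_2(c)$, Step 3 at the node $a$ shows that $S(a)$ is the component containing $a$, namely $U_2(c)$. By (13), no edge of $\mathcal G_1$ leaves $U_2(c)$, which is again impossible. Hence $\mathcal G_2$ is a triple join.

**Step 5: consequences.** Of any two distinct graphs, one has an edge that the other lacks. If neither is a triple join, (Z) fails, and Theorem 1 gives $k_c(\mathcal F)>0$. If $q=1$, Lemma 4 applies with $\mathcal K=\{\mathbf g:\mathbf A_1\mathbf g\ge0\}$, since $e^{-r\mathbf A_1}$ is nonnegative and commutes with $\mathbf A_1$. Hence $k_c(\mathcal F)=0$ in that case. ∎

### A.4 Proof of Corollary 1

Since $\mathcal G_1$ is a subgraph of $\mathcal G_2$, no node is mixed. Given this, Steps 1, 3 and 4 of Section A.3 use only that $\mathbf L_2^+\mathbf L_1$ is a Z-matrix. As $\mathcal G_2$ is not a triple join, that matrix must have a positive off-diagonal entry. By continuity, so does $\mathbf L_w^+\mathbf L_1$ for all sufficiently small $w_1>0$. The fixed-period construction in Section A.2 applies to any periodic signal with these time fractions. ∎

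### A.5 Proof of Proposition 2

For each agent $i$, we exhibit a cone as in Lemma 4. Write $n_r=|\mathcal V_r|$.

Suppose first that $i\in\mathcal V_3$. Consider the subspace of vectors that are constant on $\mathcal V_1\cup\mathcal V_2$ and constant on $\mathcal V_3\setminus\{i\}$. The matrices $\mathbf A_1$ and $\mathbf A_2$ preserve this subspace and coincide on it. Its vectors with $\mathbf A_1\mathbf g\ge0$ form the required cone.

By symmetry, it remains to treat $i\in\mathcal V_1$. Consider vectors $\mathbf g$ with values $g_1,g_2,g_3$ on $\mathcal V_1\setminus\{i\},\mathcal V_2,\mathcal V_3$. If $n_1=1$, regard $g_1$ as an auxiliary coordinate, which does not affect the other two. Introduce
$$\delta_1=g_1-g_2,\qquad\delta_2=g_2-g_3,\qquad\delta_3=(n_1+n_2)g_3-(n_1-1)g_1-n_2g_2,$$
and let $\mathcal K$ be the polyhedral cone of vectors represented by $\delta_1,\delta_2,\delta_3\ge0$. It contains $\mathbf 1$, for which $\boldsymbol\delta=(0,0,1)$.

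Put $s=0$ for $\mathcal G_1$ and $s=1$ for $\mathcal G_2$. The three values of $\mathbf A_\ell\mathbf g$ are
$$
\begin{aligned}
p_1&=n_3(\delta_1+\delta_2)+sn_2\delta_1,\\
p_2&=n_3\delta_2+s\big((n_1+n_2)\delta_2+\delta_3\big),\\
p_3&=\delta_3,
\end{aligned}
$$
and they are nonnegative on $\mathcal K$. Along $\dot{\mathbf g}=-\mathbf A_\ell\mathbf g$,
$$
\begin{aligned}
\dot\delta_1&=-(n_3+sn_2)\delta_1+s\big((n_1+n_2)\delta_2+\delta_3\big),\\
\dot\delta_2&=-\big(n_3+s(n_1+n_2)\big)\delta_2+(1-s)\delta_3,\\
\dot\delta_3&=-(n_1+n_2)\delta_3+(n_1-1)p_1+n_2p_2 .
\end{aligned}
$$
This linear system in $\boldsymbol\delta$ has nonnegative off-diagonal coefficients, so it preserves the nonnegative orthant. Hence $\mathcal K$ is invariant, and Lemma 4 applies. ∎

### A.6 Proof of Theorem 3

**Upper bound.** Write $\lambda=\lambda_{\mathcal F}$. By (6), the vector $\mathbf H\mathbf z$ solves $\frac d{dt}\mathbf H\mathbf z=-k\mathbf L_\sigma\mathbf H\mathbf z+\mathbf H\dot{\mathbf u}$. Fix $i$ and $t$, and put $\mathbf g(r)=\mathbf H\boldsymbol\Phi(t,t-r)^\top\mathbf e_i$ for $0\le r\le t$. Variation of constants gives
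$$\Big|z_i(t)-\frac{\mathbf 1^\top\mathbf u(t)}N\Big|\le e^{-k\lambda t}\|\mathbf u(0)\|+\gamma\int_0^t\|\mathbf g(r)\|\,dr.\tag{14}$$
Since $d\mathbf g/dr=-k\mathbf L_{\sigma(t-r)}\mathbf g$ and $\mathbf g\perp\mathbf 1$, the norm of $\mathbf g$ decays at rate at least $k\lambda$. The integral in (14) is thus at most $1/(k\lambda)$.

For the second estimate, note that $\mathbf g+\mathbf 1/N$ is a probability vector. With $a=\max_jg_j>0$,
$$E:=\|\mathbf g\|^2=\mathbf g^\top(\mathbf g+\mathbf 1/N)\le a .$$
In the active graph, follow a simple path from a maximizer of $\mathbf g$ to a node with $g_j\le0$, and stop at the first node with $g_j\le a/2$. Each earlier node carries probability greater than $a/2$, so the stopped path has at most $2/a$ edges. By the Cauchy–Schwarz inequality,
$$\mathbf g^\top\mathbf L_{\sigma(t-r)}\mathbf g\ge\frac{(a/2)^2}{2/a}\ge\frac{E^3}8 .$$
Hence $dE/dr\le-kE^3/4$, which implies $\|\mathbf g(r)\|\le(2/(kr))^{1/4}$. Using this bound up to $r_0=1/(4k\lambda)$ and exponential decay afterwards,
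$$\int_0^t\|\mathbf g\|\,dr\le\Big(\frac2{kr_0}\Big)^{1/4}\Big(\frac{4r_0}3+\frac1{k\lambda}\Big)=\frac{4\cdot2^{3/4}}{3k\lambda^{3/4}}\le\frac9{4k\lambda^{3/4}} .$$

Let $R$ denote the minimum in (3). Integrating (14) and using (7),
$$\int_t^{t+\Delta}z_i\,d\tau\ge\Big(\frac\alpha{NT}-\frac{\gamma R}k\Big)\Delta-\frac\alpha N-\frac{\|\mathbf u(0)\|}{k\lambda}.$$
For $k>N\gamma TR/\alpha$, Lemma 1 applies. This proves (3).

**Lower bound: the graphs.** Given $N$ and $\lambda$, let
$$m=\min\big\{\lfloor(3\lambda)^{-1/2}\rfloor,\ \lfloor N/4\rfloor\big\}.$$
The hypotheses give $m\ge1$ and $m\ge\lambda^{-1/2}/8$.

Build a tree $\mathcal T$ on $\mathcal V\setminus\{1\}$ with a hub $o$ and two legs $o,v_1^\ell,\dots,v_m^\ell$, for $\ell=1,2$. Attach all remaining nodes to $o$ as leaves. Let $\mathcal G_\ell$ be $\mathcal T$ together with the edge $\{1,v_m^\ell\}$.

Every branch of $\mathcal G_\ell$ at $o$ is a path with at most $m+1$ edges. For $\mathbf g\perp\mathbf 1$, the Cauchy–Schwarz inequality along each branch gives
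$$\|\mathbf g\|^2\le\|\mathbf g-g_o\mathbf 1\|^2\le\frac{(m+1)(m+2)}2\,\mathbf g^\top\mathbf L_\ell\mathbf g\le3m^2\,\mathbf g^\top\mathbf L_\ell\mathbf g .$$
Thus $\lambda_{\mathcal F}\ge1/(3m^2)\ge\lambda$.

**Lower bound: the data.** We arrange that the current neighbor of agent 1 always has output zero. Let $\boldsymbol\chi^\ell$ equal $\sin^2(\pi r/(2m))$ at $v_r^\ell$ and zero elsewhere. Put $\mathbf f^\ell=\mathbf L_{\mathcal T}\boldsymbol\chi^\ell$, where node 1 is treated as isolated in $\mathcal T$. The vector $\mathbf f^\ell$ sums to zero and is supported on at most $m+1$ nodes. Its entries are bounded in absolute value by $\pi^2/(2m^2)<5/m^2$. Indeed, they are second differences inside the leg, and they have absolute value $\sin^2(\pi/(2m))$ at its two ends.

Let $a$ be the $1$-periodic function equal to $1$ on $[0,\frac12]$ and to $1-4\sin^22\pi s$ on $[\frac12,1]$. It has mean zero and satisfies $-3\le a\le1$ and $|\dot a|\le8\pi$. Set
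$$a_1(s)=a(s),\qquad a_2(s)=a(s+\tfrac12),\qquad I_\ell(s)=\int_0^sa_\ell\,d\tau.$$
Each $I_\ell$ is periodic, with $|I_\ell|\le1$. Let $\omega=1$ on $[0,\frac12)$ and $\omega=2$ on $[\frac12,1)$.

Let $B$ consist of node 1 and the $2m$ nodes $v_r^\ell$, so that $|B|\le3N/4$. With $\rho=m^2/100$, define
$$\boldsymbol\zeta=\mathbf 1-\mathbf e_1-a_1\boldsymbol\chi^1-a_2\boldsymbol\chi^2,\qquad\boldsymbol\eta=\tfrac12\mathbf H\mathbf 1_B-\rho\,(I_1\mathbf f^1+I_2\mathbf f^2).$$
Clearly $\zeta_1\equiv0$ and $\mathbf 1^\top\boldsymbol\eta\equiv0$. We check the other hypotheses of Lemma 2.

- *Dynamics.* In mode $\ell$ we have $a_\ell=1$, so $\boldsymbol\zeta$ vanishes at both ends of the edge $\{1,v_m^\ell\}$. Therefore $\mathbf L_\omega\boldsymbol\zeta=\mathbf L_{\mathcal T}\boldsymbol\zeta=-a_1\mathbf f^1-a_2\mathbf f^2$, and $\dot{\boldsymbol\eta}=\rho\mathbf L_\omega\boldsymbol\zeta$.
- *Positivity.* On $B$, we have $\zeta_j\ge0$ and $\eta_j\ge\frac18-\frac1{10}$. Off $B$, we have $\zeta_j=1$ and $\eta_j\ge-\frac38-\frac1{10}$. Hence $\boldsymbol\zeta+\boldsymbol\eta>0$ and $\mathbf 1^\top\boldsymbol\zeta\ge N/4$.
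- *Variation.* On each half-period, one of $a_1,a_2$ is identically $1$. Thus $\|\dot{\boldsymbol\zeta}+\dot{\boldsymbol\eta}\|\le8\pi\sqrt m+\frac15\sqrt{m+1}\le26\sqrt m$.

Lemma 2 now silences agent 1 for every
$$0<k\le\frac{Nm^{3/2}}{10400}\cdot\frac{\gamma T}\alpha .$$
Since $m\ge\lambda^{-1/2}/8$, this proves (4) with $c_0=4\times10^{-6}$. ∎

### A.7 Proof of Corollary 2

Every connected graph on $N$ nodes has algebraic connectivity at least $2(1-\cos(\pi/N))\ge4/N^2$ (Fiedler, 1973). The upper bound follows from (3), since $\frac94\cdot4^{-3/4}<1$. The critical gain cannot decrease when graphs are added to a family, so the lower bound follows from (4) with $\lambda=N^{-2}$. ∎
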